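\documentclass[onecolumn,11pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbbm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\fA}{\mathfrak A}
\newcommand{\Nq}{N_{\mathrm q}}
\newcommand{\Nc}{N_{\mathrm{cl}}}
\newcommand{\kq}{\kappa_{\mathrm q}}
\newcommand{\kc}{\kappa_{\mathrm{cl}}}
\newcommand{\kl}{\kappa_{\mathrm{ls}}}

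\title{\large\bfseries On the Second-Order Asymptotics of Mixed-State Compression:\\
The Exact $\sqrt n\log n$ Coefficient \& Two Cases of Order $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3\baselineskip}

\begin{abstract}
Abdelhadi and Renes found the second-order cost of compressing one half of a pure bipartite state. For mixed sources, the Koashi--Imoto rate and its strong converse describe the first order. Here we determine the exact coefficient of $\sqrt n\log n$ in the cost of blind compression, for every finite-dimensional i.i.d.\ source and every fixed error in $(0,1)$. We do so without assistance, with any amount of shared randomness, and with free entanglement. The coefficients are given by two single-copy semidefinite programs, and we characterize when these vanish. Unlimited shared randomness exactly doubles the unassisted coefficient, while entanglement gives a nonzero coefficient for every correlated source of full rank. We also find the exact $\sqrt n$ term in two cases. If both programs vanish, the pure-state formula persists for protocols without entanglement. For irreducible full-rank sources with maximally mixed marginal, and with free classical communication, the term is given by a multi-letter logarithmic Sobolev constant, which we evaluate for isotropic states.
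\end{abstract}

\section{Introduction}

How many qubits are needed to store $n$ copies of a system $A$, if its correlations with an inaccessible reference $R$ are to survive with squared fidelity $1-\eps$? When the source $\rho_{AR}$ is pure, the rate is Schumacher's $H(A)_\rho$~\cite{Schumacher}. Datta and Leditzky bounded the next term~\cite{DL}, and Abdelhadi and Renes~\cite{AR} showed that the cost is
\begin{align}\label{eq:AR}
nH(A)_\rho+\sqrt{nV(A)_\rho}\,\Phi^{-1}(\sqrt{1-\eps})+O(\log n)\,.
\end{align}
Their converse uses the partially smoothed min-entropy of~\cite{ABJT}, which takes into account that no protocol can change the state of the reference. Farber and Gour have since found the exact one-shot costs for pure sources, with and without free classical communication~\cite{FG}.

The general source is mixed. This includes ensembles of mixed states and of probability distributions, for which $R$ is classical. The optimal rate was found by Koashi and Imoto for ensembles~\cite{KI}, and by Baghali Khanian and Winter for arbitrary $\rho_{AR}$, with and without entanglement~\cite{KW}. Anshu, Leung, and Touchette asked how the cost depends on the error~\cite{ALT}. For errors measured per copy, this is the rate-distortion problem of~\cite{KKL}. For the global error considered here, Kuroiwa recently proved an exponential strong converse~\cite{Kuroiwa}; see also the earlier bounds of~\cite{Khanian}. So the error first enters at second order. To our knowledge, no second-order expansion has been published for general mixed sources.

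A mixed source can hide about $\sqrt n$ corrupted letters in its own statistical fluctuations, and the position of each is worth $\frac12\log n$ bits. The same count is familiar from covert communication~\cite{Bloch}. To turn it into an exact expansion, one must find how many corruptions an arbitrary collective protocol can hide, and how much of their value each resource can collect.

\paragraph{Outline \& Contributions}
Put $r_\eps=\sqrt{\ln\frac1{1-\eps}}$. Suppose the redundant part of the source has been removed, and let $p$ be the distribution of its classical part (see \S\ref{sec:setup}).
\begin{itemize}
\item In Section~\ref{sec:single} we study two single-copy constants $0\le\kc\le\kq<\infty$. They compare the rate at which a Lindblad evolution corrupts letters with the Fisher information of the change it causes. Their dual programs bound the fidelity of every $n$-copy protocol that corrupts many letters. Section~\ref{sec:defects} shows that a short message forces many corruptions.

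\item In Section~\ref{sec:asym} we prove the main result. For every finite-dimensional source and fixed $\eps\in(0,1)$, the optimal costs are, up to $o(\sqrt n\log n)$,
\begin{align*}
&nH(A)_\rho-\tfrac12\kc\,r_\eps\sqrt n\log n&&\text{without assistance,}\\
&nH(A)_\rho-\kc\,r_\eps\sqrt n\log n&&\text{with free shared randomness,}\\
&n\big(H(A)_\rho-\tfrac12H(p)\big)-\tfrac12\kq\,r_\eps\sqrt n\log n&&\text{with free entanglement.}
\end{align*}
We also find the whole trade-off between the first two lines. Whenever the relevant constant is positive, the cost lies below the first-order term at every fixed error, however small.

\item In Section~\ref{sec:sqrt} we show that \eqref{eq:AR} holds without entanglement, up to $o(\sqrt n)$, whenever $\kq=0$. Together with the main result, this settles the unassisted second order for all sources with classical $A$. We then find the $\sqrt n$ term with free classical communication for irreducible full-rank sources with maximally mixed $\rho_A$. Section~\ref{sec:ex} gives closed forms.
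\end{itemize}
Two cases remain open at order $\sqrt n$: unassisted or randomness-assisted compression when $\kc=0<\kq$, and entanglement-assisted compression when $\kq=0$. There the main result shows that the $\sqrt n\log n$ term is absent, but we do not determine the next one.

\section{Mathematical setup}\label{sec:setup}

All systems are finite-dimensional and $\log$ is binary. We write $H$ for entropy, $I$ for mutual information, $V(A)_\rho$ for the variance of $-\log\rho_A$, and $\Phi$ for the standard normal distribution function. The fidelity of positive operators is $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$, and $\|\cdot\|_p$ is the Schatten norm. For an operator $X$ on one copy, $X^{[n]}=\sum_{i=1}^nX_i$ is its sum over $n$ copies. Spectral projectors are written $\{X\le u\}$, and identity factors are omitted. The letter $C$ denotes constants independent of $n$ and of the protocol.

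\begin{definition}[Compression costs]
A protocol of cost $M$ encodes $A^n$ into a system of dimension $2^M$ and decodes it back to $A^n$. It has error $\eps$ if the resulting channel $\cN$ satisfies $F(\rho_{AR}^{\ot n},\cN(\rho_{AR}^{\ot n}))^2\ge1-\eps$. We denote the least cost by $M^\star(n,\eps;S)$ when the two parties share a random seed with at most $2^S$ values, over which $\cN$ is averaged. Thus $S=0$ is the unassisted case. We write $M^\star_{\rm ea}(n,\eps)$ when they may share any entangled state, and $M^\star_{\rm cc}(n,\eps)$ when instead the encoder may send classical messages for free.
\end{definition}

We use the Koashi--Imoto theorem~\cite{KI,HJPW} in the form of \cite[Theorem 1]{KW}. The support of $\rho_A$ decomposes as $\bigoplus_cA_c\ot D_c$, with $\rho_{AR}=\bigoplus_cp_c\,\rho^c_{A_cR}\ot\omega^c_{D_c}$. Every channel on $A$ which fixes $\rho_{AR}$ preserves the label $c$ and acts as the identity on $A_c$. The encoder can discard $D_c$ and the decoder can prepare it again, and conversely, so removing it changes none of the costs. \emph{From now on the source is assumed to be reduced in this way:}
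\[
A=\bigoplus_cA_c\,,\qquad \rho=\rho_{AR}=\bigoplus_cp_c\,\rho^c_{A_cR}\,,\qquad \rho_A>0\,.
\]
Let $\Pi_c$ project onto $A_c$, and let $\fA$ be the algebra of block-diagonal operators on $A$. Then
\begin{align}\label{eq:KI}
\text{the only channel on $\fA$ which fixes $\rho$ is the identity.}
\end{align}
The source is \emph{irreducible} if there is only one block. Pinching onto $\fA^{\ot n}$ fixes the source, so in converse proofs we assume that protocols begin and end with this pinching. We let $P$ be the support projector of $\rho$, and $P^\perp=\id-P$.

Let $A'$ be a copy of $A$. In an eigenbasis of $\rho_A$ adapted to the blocks, purify $\rho^c_{A_c}$ by $\ket{\psi_c}=\sum_{j\in c}\sqrt{q_j}\ket{jj}_{AA'}$, and set
\[
\psi=\sum_cp_c\ketbra{\psi_c}\,,\qquad \ket{\hat\psi}=\sum_c\sqrt{p_c}\ket{\psi_c}\,,\qquad \sigma=\psi_{A'}=\sum_j\sigma_j\ketbra j\,.
\]
There is a channel $\cT$ from $A'$ to $R$, beginning with a measurement of $c$, such that $\cT(\psi)=\cT(\hat\psi)=\rho$. An operator on $AA'$ is called block diagonal if it is so on each factor.

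\begin{definition}[Defects]
The projectors onto a \emph{defect} and onto a \emph{label change} are, respectively,
\[
\Nq\coloneqq\id-\Psi\quad\text{with}\quad\Psi\coloneqq\sum_c\ketbra{\psi_c}\,,\qquad\text{and}\qquad \Nc\coloneqq\sum_{c\ne c'}\Pi_c\ot\Pi_{c'}\le \Nq\,.
\]
\end{definition}

\begin{definition}[Fisher information]
For Hermitian $O$ and $\delta$, let $\|O\|_\rho^2\coloneqq\tr[\rho O^2]$ and
\[
J_\rho(\delta)\coloneqq\sup_O\big(2\tr[O\delta]-\|O\|_\rho^2\big)\,.
\]
\end{definition}
This is finite if and only if $P^\perp\delta P^\perp=0$. In that case $\delta=\frac12(\Lambda\rho+\rho\Lambda)$ for a Hermitian $\Lambda$, and $J_\rho(\delta)=\|\Lambda\|_\rho^2$. Choosing $O=\delta$ shows that $J_\rho(\delta)\ge\|\delta\|_2^2$.

A \emph{generator} is a linear map $\cL$ on $\fA$ such that $e^{t\cL}$ is a channel for all $t\ge0$. Generators form a closed convex cone, which contains $\cN-\mathrm{id}$ for every channel $\cN$ on $\fA$. By~\cite{Lindblad}, they are exactly the maps
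\begin{align}\label{eq:lindblad}
\cL(X)=\sum_iK_iXK_i^*-GX-XG^*\,,\qquad G\in\fA\,,\quad G+G^*=\sum_iK_i^*K_i\,,
\end{align}
in which each $K_i$ maps a single block to a single block.

\begin{definition}[Second-order constants]
For $\bullet\in\{\mathrm{cl},\mathrm q\}$, let $\gamma_\bullet(\cL)\coloneqq\tr[N_\bullet\cL(\psi)]$ and
\[
\kappa_\bullet\coloneqq\sup\{\gamma_\bullet(\cL):\cL\text{ a generator},\ J_\rho(\cL(\rho))\le1\}\,.
\]
\end{definition}

\begin{definition}[Witness]
A \emph{witness} for an operator $B\ge0$ on $AA'$ is a pair of Hermitian block-diagonal operators $O_{AR}$ and $Y_{A'}$ such that
\[
\tr[\rho O]=\tr[\sigma Y]=0\qquad\text{and}\qquad W\coloneqq Y-\cT^*(O)\ge B\,.
\]
Its \emph{norm} is $\|O\|_\rho$.
\end{definition}
Witnesses can be added and positively rescaled. Since $W\ge0$ and $\tr[\psi W]=0$, we always have $W\Psi=0$. The operator $Y$ is the Lagrange multiplier for the fixed marginal on $A'$, which is the constraint behind partial smoothing.

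\section{Reduction to a single copy}\label{sec:single}

We first express the two constants as semidefinite programs.

\begin{prop}\label{prop:dual}
Each $\kappa_\bullet$ is finite and equals the infimum of the norms of witnesses for $N_\bullet$. Moreover, $\kq>0$ if and only if the support of $\rho$ is invariant under some operator on $A$ outside $\operatorname{span}\{\Pi_c\}$, and $\kc>0$ if and only if it is invariant under some operator on $A$ outside $\fA$.
\end{prop}

\begin{proof}
If $\cL(\rho)=0$, then $e^{t\cL}$ fixes $\rho$, so $\cL=0$ by \eqref{eq:KI}. The cone of generators is closed, so compactness gives $\|\cL\|\le C\|\cL(\rho)\|_2$ on this cone. Hence $\kappa_\bullet<\infty$, and the convex cone
\[
\mathcal Z=\{(\cL(\rho),g):\cL\text{ a generator},\ g\le\gamma_\bullet(\cL)\}
\]
is closed.

Given a witness for $N_\bullet$, the function $\tr[(W-N_\bullet)e^{t\cL}(\psi)]$ is nonnegative and vanishes at $t=0$. Differentiating gives $\gamma_\bullet(\cL)\le-\tr[O\cL(\rho)]$, which is at most $\|O\|_\rho$ when $J_\rho(\cL(\rho))\le1$. So $\kappa_\bullet\le\|O\|_\rho$.

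Conversely, let $v>\kappa_\bullet$. The compact convex set of pairs $(\delta,v)$ with $\delta$ block diagonal and $J_\rho(\delta)\le1$ is disjoint from $\mathcal Z$. Some functional $\tr[O\delta]+\alpha g$ is therefore nonpositive on $\mathcal Z$ and positive on this set. The point $(0,v)$ shows that $\alpha>0$, so take $\alpha=1$. If $\|O\|_\rho\neq0$, the point with $\delta=-(O\rho+\rho O)/(2\|O\|_\rho)$ shows that $\|O\|_\rho<v$. Nonpositivity on $\mathcal Z$ says that $\gamma_\bullet(\cL)\le-\tr[O\cL(\rho)]$. Both properties survive subtracting the mean from $O$.

Now take $\cL=\cN-\mathrm{id}$. The states $\cN(\psi)$ are exactly the block-diagonal states $\omega$ with $\omega_{A'}=\sigma$. So the maximum of $\tr[(\cT^*(O)+N_\bullet)\omega]$ over these states is zero, attained at $\psi$. This semidefinite program is strictly feasible, and its dual optimizer is a block-diagonal $Y\ge\cT^*(O)+N_\bullet$ with $\tr[\sigma Y]=0$. This is the desired witness.

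Finally, \eqref{eq:lindblad} gives $P^\perp\cL(\rho)P^\perp=\sum_iP^\perp K_i\rho K_i^*P^\perp$. Thus $J_\rho(\cL(\rho))<\infty$ exactly when every $K_i$ leaves the support invariant. Also $\gamma_\bullet(\cL)=\sum_i\tr[N_\bullet K_i\psi K_i^*]$. For $\Nq$ the $i$th term vanishes exactly when $K_i$ is a multiple of some $\Pi_c$, and for $\Nc$ exactly when $K_i\in\fA$. If $K$ leaves the support invariant, so does each $\Pi_{c'}K\Pi_c$. This proves both criteria.
\end{proof}

In particular, both constants vanish for pure sources. For a source of full rank, $\kq>0$ unless $\dim A=1$, and $\kc>0$ unless the source is irreducible.

The next lemma turns a single-copy witness into a bound for arbitrary collective protocols. The defects have to be counted on a slightly tilted input.

\begin{lemma}\label{lem:tilt}
Suppose $B\ge\zeta\Nq$ for some $\zeta>0$, and that $B$ has a witness of norm less than $v$. For each $s>0$ there are states $\tilde\psi_n=\psi+O(n^{-1/2})$, obtained by conjugating $\psi$ with a positive block-diagonal operator on $A'$, with the following property. If $\cN_n$ are completely positive trace-nonincreasing maps on $\fA^{\ot n}$ and
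\begin{align}\label{eq:few}
\tr\big[\cN_n(\tilde\psi_n^{\ot n})\{B^{[n]}\le s\sqrt n\}\big]\to0
\end{align}
along a sequence of $n$, then $\limsup F(\rho^{\ot n},\cN_n(\rho^{\ot n}))^2\le e^{-s^2/4v^2}$ along that sequence.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ with $\|O\|_\rho\le(1-\eta)v$. Put $E_t=\cT^*(e^{tO})$ and $Y_t=\exp(tY+t^2Z)$, where $Z=\sum_cz_c\Pi_c$ acts on $A'$. Then
\begin{align}\label{eq:expand}
Y_t^{-1/2}E_tY_t^{-1/2}=\id-tW+t^2(\Xi-Z)+O(t^3)
\end{align}
for a Hermitian block-diagonal $\Xi$ which does not depend on $Z$. Choose $z_c=\bra{\psi_c}\Xi\ket{\psi_c}$, so that $\Xi'=\Xi-Z$ satisfies $\Psi\Xi'\Psi=0$. For any $a>0$ it follows that $\Xi'\le(a+\|\Xi'\|)\Nq+\|\Xi'\|^2/a$. Taking $a=\eta\zeta/2t$ gives $t^2\Xi'\le\eta tB+O(t^3)$ for small $t>0$. Since $W\ge B$ and $1-x\le e^{-x}$, we obtain
\begin{align}\label{eq:oneletter}
0\le E_t\le e^{Ct^3}\,Y_t^{1/2}e^{-(1-\eta)tB}\,Y_t^{1/2}\,.
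\end{align}

Next, conjugate \eqref{eq:expand} by $Y_t^{1/2}$ and take the expectation in $\psi$. Because $W\Psi=0$ and $\Psi\Xi'\Psi=0$, the terms with $W$ and $\Xi'$ contribute $O(t^3)$. Therefore
\[
\tr[\sigma Y_t]=\tr[\rho e^{tO}]+O(t^3)=1+\tfrac12t^2\|O\|_\rho^2+O(t^3)\,.
\]
Let $t=\theta/\sqrt n$ and $\tilde\psi_n=Y_t^{1/2}\psi Y_t^{1/2}/\tr[\sigma Y_t]$. H\"older's inequality gives $F(\xi,\xi')^2\le\tr[\xi X^{-1}]\tr[\xi'X]$ for any $X>0$. Apply this with $X=(e^{tO})^{\ot n}$, and then use the $n$th tensor power of \eqref{eq:oneletter}:
\begin{align*}
F(\rho^{\ot n},\cN_n(\rho^{\ot n}))^2
&\le\tr[\rho e^{-tO}]^n\,\tr[\cN_n(\psi^{\ot n})E_t^{\ot n}]\\
&\le e^{\theta^2\|O\|_\rho^2+o(1)}\,\tr\big[\cN_n(\tilde\psi_n^{\ot n})\,e^{-(1-\eta)tB^{[n]}}\big]\\
&\le e^{(1-\eta)^2\theta^2v^2-(1-\eta)\theta s}+o(1)\,.
\end{align*}
The last step uses \eqref{eq:few}. The choice $(1-\eta)\theta=s/2v^2$ completes the proof.
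\end{proof}

The tilt is mild. Put $\Delta_n=\sqrt{n\log n}$, and let $\tilde\sigma_n=\sigma+O(n^{-1/2})$ be the marginal of $\tilde\psi_n$ on $A'$. From $\sigma>0$ and Chebyshev's inequality we have, for each fixed observable $X$ on $A'$,
\begin{align}\label{eq:mild}
\tilde\sigma_n^{\ot n}\le2^{O(\sqrt n)}\sigma^{\ot n}\,,\qquad
\tr\big[\tilde\sigma_n^{\ot n}\{X^{[n]}<n\tr[\sigma X]-\Delta_n\}\big]\to0\,.
\end{align}

\section{Short messages force many defects}\label{sec:defects}

We now give two one-shot bounds with which to verify \eqref{eq:few}. They involve the observables $h'=-\log\sigma$ and $\imath=-\sum_j\log(\sigma_jq_j)\ketbra j$ on $A'$, whose means are $H(A)_\rho$ and $2H(A)_\rho-H(p)$. The first bound is for entanglement-assisted protocols.

\begin{lemma}\label{lem:ea}
Suppose $0\le\omega_{A^nA'^n}\le\Gamma\,\tau_{A^n}\ot\sigma^{\ot n}$ for a state $\tau$, and let $E=\{\imath^{[n]}\ge u\}$. Then for integers $1\le k\le n$,
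\[
\tr\big[E\omega E\,\{\Nq^{[n]}\le k\}\big]\le\Gamma\,2^{-u}\,C^k(n/k)^k\,.
\]
\end{lemma}

\begin{proof}
We have $E\omega E\le\Gamma\,\tau\ot E\sigma^{\ot n}$ and $\{\Nq^{[n]}\le k\}\le\sum_{|T|=k}\Psi^{\ot T^c}\ot\id_T$, where $T$ runs over sets of sites. Since $\bra j_{A'}\Psi\ket j_{A'}=q_j\ketbra j_A$, the operator $\tr_{A'^n}[E\sigma^{\ot n}(\Psi^{\ot T^c}\ot\id_T)]$ is diagonal. Each entry is a sum of at most $(\dim A)^k$ terms $\prod_i\sigma_{j_i}\prod_{i\notin T}q_{j_i}$, with $\prod_i\sigma_{j_i}q_{j_i}\le2^{-u}$. So its norm is at most $C^k2^{-u}$. There are at most $(en/k)^k$ sets $T$.
\end{proof}

Without entanglement, the purified output of a protocol has small Schmidt rank. We read a vector $U\in A^nD\ot A'^nD'$, with arbitrary environments $D$ and $D'$, as a matrix with rows indexed by $A^nD$ and columns by $A'^nD'$. For label strings $y$ on $A^n$ and $x$ on $A'^n$, let $U_{yx}$ be the corresponding block, $U_{y\cdot}$ the block row, and $U_{\cdot x}$ the block column. Put $p_x=\prod_ip_{x_i}$ and
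\[
\Pi_{k,K}=\{\Nc^{[n]}\le k\}\{\Nq^{[n]}\le K\}\,.
\]

\begin{lemma}\label{lem:rank}
Suppose $U$ has rank at most $2^M$, satisfies $\|U\|_2\le1$, and is supported on $\{h'^{[n]}\ge u\}$. Let $\alpha=\sum_x\|U_{\cdot x}\|_2^4/p_x$ and $\beta=\sum_y\|U_{y\cdot}\|_2^4/p_y$. Then for integers $1\le k\le K\le n$ and $\lambda\in[0,1]$,
\begin{align}\label{eq:rank}
\|\Pi_{k,K}U\|_2^8\le2^{M-u}\,C^K\Big[(n/k)^{\lambda k}\alpha+(n/k)^{(1-\lambda)k}\beta\Big]\,,
\end{align}
where $\Pi_{k,K}$ acts on $U$ as a vector. If $\lambda=1$, the term with $\beta$ can be omitted.
\end{lemma}

Thus only label changes earn a factor $n/k$, and that factor is shared between input and output. The second step of the proof adapts the inductive proof of Bonami's lemma (see~\cite{ODonnell}, and~\cite{MO} for a quantum version). The third is an operator-valued relative of Kleitman's theorem that sets of Hamming diameter $k$ are essentially no larger than balls of radius $k/2$~\cite{Kleitman}.

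\begin{proof}
\emph{Reduction to a fourth moment.} Let $X=\Pi_{k,K}U$, and define the matrix product $Z=X(\sigma^{\ot n})^{-1/4}$. H\"older's inequality and the bound on the rank give
\[
\|X\|_2^2=\langle X,U\rangle\le\|Z\|_4\,\|U(\sigma^{\ot n})^{1/4}\|_{4/3}
\le\|Z\|_4\,2^{M/4}\|U(\sigma^{\ot n})^{1/4}\|_2\le\|Z\|_4\,2^{(M-u)/4}\,.
\]
It remains to bound $\|Z\|_4^4$.

\emph{A single block row or column.} Consider one site, and either the matrices from $A'_c$ to $A$ or those from $A'$ to $A_c$. Choose an orthonormal basis $e_0,e_1,\dots$ of this space, with $e_0$ the matrix of $\ket{\psi_c}$. Here $\Nq$ is the projector onto the span of $e_1,e_2,\dots$. The matrices $f_m=e_m\sigma^{-1/4}$ satisfy
\[
\|f_0\|_4^4=1/p_c\,,\qquad \tr[f_0f_0^*f_0f_m^*]=\tr[e_0e_m^*]/p_c=0\quad(m\ge1)\,.
\]
For arbitrary matrices $Z_m$ of equal size, put $a=f_0\ot Z_0$ and $b=\sum_{m\ge1}f_m\ot Z_m$. In the expansion of $\|a+b\|_4^4$ as a trace, the four terms linear in $b$ vanish. Applying H\"older's inequality to the others,
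\[
\|a+b\|_4^4\le\|a\|_4^4+6\|a\|_4^2\|b\|_4^2+4\|a\|_4\|b\|_4^3+\|b\|_4^4\le\big(\|a\|_4^2+4\|b\|_4^2\big)^2.
\]
Hence $\|\sum_mf_m\ot Z_m\|_4^2\le p_c^{-1/2}\big(\|Z_0\|_4^2+C\sum_{m\ge1}\|Z_m\|_4^2\big)$, with $C\ge1$.

Apply this inequality to each site of $Z_{\cdot x}$ in turn, and use $\|\cdot\|_4\le\|\cdot\|_2$ for the remaining matrices on the environments. In every nonzero term at most $K$ sites have $m\ne0$. So $\|Z_{\cdot x}\|_4^2\le p_x^{-1/2}C^K\|X_{\cdot x}\|_2^2$. Since $\Pi_{k,K}$ is block diagonal, $\|X_{\cdot x}\|_2\le\|U_{\cdot x}\|_2$. The same argument applies to rows. After enlarging $C$,
\begin{align}\label{eq:rowcol}
\sum_{x,y,y'}\|Z_{yx}Z_{y'x}^*\|_2^2=\sum_x\|Z_{\cdot x}\|_4^4\le C^K\alpha\,,\qquad
\sum_{y,x,x'}\|Z_{yx'}^*Z_{yx}\|_2^2=\sum_y\|Z_{y\cdot}\|_4^4\le C^K\beta\,.
\end{align}

\emph{Counting four-cycles.} We have
\[
\|Z\|_4^4=\sum_{x,x',y,y'}\tr\big[Z_{yx}Z_{y'x}^*Z_{y'x'}Z_{yx'}^*\big]\,,
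\]
and may restrict to quadruples in which each of $x,x'$ is within Hamming distance $k$ of each of $y,y'$. For each of the four strings, count the sites at which the other three agree and it differs from them. Call these numbers $\nu_x,\nu_{x'},\nu_y,\nu_{y'}$; each is at most $k$. Every site so counted contributes to two of the four distances, so
\begin{align}\label{eq:nu}
\nu_x+\nu_{x'}+\nu_y+\nu_{y'}\le2k\,.
\end{align}
Any three of the strings agree outside a set of at most $2k$ sites. Given these three, the number of choices for the fourth with a prescribed count $\nu$ is therefore at most $C^k\binom n\nu\le(eC)^k(n/k)^\nu$. Here we used $\binom n\nu(k/n)^\nu\le(1+k/n)^n$.

Group the quadruples by their four counts, which gives at most $(k+1)^4$ groups. In a group with $\nu_x+\nu_{x'}\le2\lambda k$, bound each summand by $\|Z_{yx}Z_{y'x}^*\|_2\|Z_{y'x'}Z_{yx'}^*\|_2$. The first factor does not involve $x'$, and the second does not involve $x$. By the Cauchy--Schwarz inequality, the count above, and \eqref{eq:rowcol}, the group contributes at most
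\[
C^K(n/k)^{(\nu_x+\nu_{x'})/2}\alpha\le C^K(n/k)^{\lambda k}\alpha\,.
\]
In every other group, \eqref{eq:nu} gives $\nu_y+\nu_{y'}<2(1-\lambda)k$, so there are no such groups if $\lambda=1$. For these we bound each summand by $\|Z_{yx'}^*Z_{yx}\|_2\|Z_{y'x}^*Z_{y'x'}\|_2$, and obtain $C^K(n/k)^{(1-\lambda)k}\beta$ in the same way. Absorbing the number of groups into $C^K$ proves \eqref{eq:rank}.
\end{proof}

\section{Asymptotic expansion}\label{sec:asym}

Write $\ell_n=\sqrt n\log n$, and note that $\Delta_n=o(\ell_n)$ and $e^{-r_\eps^2}=1-\eps$.

\begin{theorem}\label{thm:main}
For any reduced source $\rho_{AR}$, any $\eps\in(0,1)$, and any $S_n\geq0$ with $S_n/\ell_n\to b\in[0,\infty]$,
\begin{align}
M^\star(n,\eps;S_n)&=nH(A)_\rho-\min\Big\{\kc r_\eps,\ \frac{\kc r_\eps+b}2\Big\}\,\ell_n+o(\ell_n)\,,\label{eq:sr}\\
M^\star_{\rm ea}(n,\eps)&=n\big(H(A)_\rho-\tfrac12H(p)\big)-\tfrac12\kq r_\eps\,\ell_n+o(\ell_n)\,.\label{eq:ea}
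\end{align}
\end{theorem}

The protocols simulate a short Lindblad evolution on each copy. For \eqref{eq:ea} we use state splitting in the following form, which results from the one-shot protocol and the equipartition bound of~\cite{BCR}; see also~\cite{ADJ}. Suppose the encoder holds $A^nD^n$ of $n$ copies of a pure state on $ADA'$. Then $A^n$ can be transferred with purified distance at most $\delta$, using entanglement and $\frac n2I(A{:}A')+C\sqrt n$ qubits, for large $n$. The constant $C$ and the threshold on $n$ depend only on $\delta$ and the dimensions.

For \eqref{eq:sr} the evolution is divided between encoder and decoder. That protocol combines measurement compression~\cite{Winter} with the two covering conditions of output-constrained source coding~\cite{SLY}. The routine estimates it needs, Lemmas~\ref{lem:curves} and~\ref{lem:cover}, are proved in the Appendix.

\begin{proof}
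Let $g(a)=\min\{a,(a+b)/2\}$. For $a>0$ put $\lambda=g(a)/a$, and for $a=0$ put $\lambda=1$. Then
\begin{align}\label{eq:lambda}
\lambda a=g(a)\le(1-\lambda)a+b\,,\qquad\text{with equality if }\lambda<1\,.
\end{align}

\emph{Choice of evolution.} Let $\bullet=\mathrm{cl}$ for \eqref{eq:sr} and $\bullet=\mathrm q$ for \eqref{eq:ea}. Given $0<a<\kappa_\bullet r_\eps$, choose a generator with $J_\rho(\cL(\rho))\le1$ and $0<\theta<2r_\eps$ such that $\theta\gamma_\bullet(\cL)=2a$. If $\kappa_\bullet=0$, take $a=0$ and $\cL=0$. With $t=\theta/\sqrt n$, Lemma~\ref{lem:curves} gives
\begin{align}\label{eq:slack}
\lim_{n\to\infty}F(\rho,e^{t\cL}(\rho))^{2n}\ge e^{-\theta^2/4}>1-\eps\,,\qquad
n\gamma_\bullet(\cL)\,t\log\tfrac1t=a\ell_n+O(\sqrt n)\,.
\end{align}
It is therefore enough to produce $e^{t\cL}(\rho)^{\ot n}$ up to a sufficiently small constant error.

\emph{Achievability of \eqref{eq:ea}.} The kernel projector of $\psi$ is $\Nq$, and both its marginals have full rank. By Lemma~\ref{lem:curves}, the state $e^{t\cL}(\psi)$ has
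\[
nI(A{:}A')=n\big(2H(A)_\rho-H(p)\big)-a\ell_n+O(\sqrt n)\,.
\]
The encoder applies dilations of the pinching and of $e^{t\cL}$ to each copy of $\hat\psi$, and sends $A^n$ by state splitting. Applying $\cT^{\ot n}$ does not increase the error. Letting $a\to\kq r_\eps$ gives the upper bound.

\emph{Achievability of \eqref{eq:sr}.} Write $e^{\lambda t\cL}(\psi)=\sum_cp'_c\tau^c$, with $\tau^c$ a state on $A_cA'$, and let $\chi^c=(e^{(1-\lambda)t\cL}\ot\cT)(\tau^c)$. Then $\sum_cp'_c\tau^c_{A'}=\sigma$ and $\sum_cp'_c\chi^c=e^{t\cL}(\rho)$. Let $\tau$ and $\chi$ be the corresponding classical-quantum states, with $c$ stored in a register $X$. We claim that
\begin{align}
nH(A|X)_\tau&=nH(A)_\rho-nH(p)+O(\sqrt n)\,,\nonumber\\
nI(X{:}A')_\tau&\le nH(p)-\lambda a\ell_n+O(\sqrt n)\,,\label{eq:infos}\\
nI(X{:}AR)_\chi&\le nH(p)-(1-\lambda)a\ell_n+O(\sqrt n)\,.\nonumber
\end{align}
Indeed, by Lemma~\ref{lem:curves} the entropies of $\tau_X$, $\tau_A$, and $\chi_{AR}$ change by $O(t)$; for the last we use $P^\perp\cL(\rho)P^\perp=0$. The probability that $X$ differs from the label of $A'$ in $\tau$ is $\lambda t\gamma_{\rm cl}(\cL)+O(t^2)$. The probability that it differs from the label of $A$ in $\chi$ is $(1-\lambda)t\gamma_{\rm cl}(\cL)+O(t^2)$. At $t=0$ these events lie in the kernels of $\tau_{XA'}$ and $\chi_{XAR}$, so Lemma~\ref{lem:curves} bounds the joint entropies from below as required.

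Now set
\[
M_1=\big\lceil\max\{nI(X{:}A')_\tau,\ nI(X{:}AR)_\chi-\lfloor S_n\rfloor\}+3\Delta_n\big\rceil\,.
\]
Draw label strings $x(z,m)$ independently from $p'^{\ot n}$, for $2^{\lfloor S_n\rfloor}$ equiprobable seeds $z$ and $2^{M_1}$ indices $m$. For each seed, consider the state
\[
\Omega^z=2^{-M_1}\sum_m\ketbra m\ot\tau^{x(z,m)}\,,\qquad\text{where }\tau^x=\textstyle\bigotimes_i\tau^{x_i}\,.
\]
By Lemma~\ref{lem:cover}, its marginal on $A'^n$ is within expected trace distance $o(1)$ of $\sigma^{\ot n}$. By Uhlmann's theorem, some channel on $A^n$ turns $\hat\psi^{\ot n}$ into $\Omega^z$ with expected error $o(1)$.

The encoder applies this channel and measures $m$. It then projects $A^n$ onto the eigenvectors of $\tau^{x(z,m)}_{A^n}$ with eigenvalue at least $2^{-nH(A|X)_\tau-\Delta_n}$, which fails with expected probability $o(1)$ by Chebyshev's inequality. It sends $m$ and the projected system, or an arbitrary message on failure. The decoder embeds the system back into $A^n$ and applies $e^{(1-\lambda)t\cL}$ to each copy.

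Up to expected error $o(1)$, the output on $A^nR^n$ is the average of $\chi^{x(z,m)}$ over both $z$ and $m$. A second use of Lemma~\ref{lem:cover} shows that this is within expected distance $o(1)$ of $e^{t\cL}(\rho)^{\ot n}$. Some fixed codebook therefore has total error $o(1)$. By \eqref{eq:lambda} and \eqref{eq:infos}, the cost is at most $nH(A)_\rho-g(a)\ell_n+o(\ell_n)$. Letting $a\to\kc r_\eps$ gives the upper bound.

\emph{Converse for \eqref{eq:ea}.} Fix $v>\kq$, $a>vr_\eps$, and $\eta>0$. Suppose that for infinitely many $n$ we have protocols with $2M\le n(2H(A)_\rho-H(p))-(a+\eta)\ell_n$. By Proposition~\ref{prop:dual}, Lemma~\ref{lem:tilt} applies with $B=\Nq$ and $s=2a$. For $k=\lceil2a\sqrt n\rceil$,
\begin{align}\label{eq:k}
k\log(n/k)=a\ell_n+O(\sqrt n)\,.
\end{align}
Run the protocol on $\tilde\psi_n^{\ot n}$. Let $Q$ be the message and $B_0$ the decoder's share of the entanglement. The state before decoding obeys
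\[
\xi_{QB_0A'^n}\le2^M\id_Q\ot\xi_{B_0A'^n}=2^M\id_Q\ot\xi_{B_0}\ot\tilde\sigma_n^{\ot n}\,.
\]
By \eqref{eq:mild}, the output $\omega$ satisfies the hypothesis of Lemma~\ref{lem:ea} with $\Gamma=2^{2M+O(\sqrt n)}$. Take $u=n(2H(A)_\rho-H(p))-\Delta_n$. Then $\|\omega-E\omega E\|_1\to0$ by \eqref{eq:mild}, and the bound in Lemma~\ref{lem:ea} is at most $2^{-\eta\ell_n+o(\ell_n)}$. So \eqref{eq:few} holds, and $\limsup F^2\le e^{-a^2/v^2}<1-\eps$. Letting $a\to\kq r_\eps$ and $\eta\to0$ gives the lower bound.

\emph{Converse for \eqref{eq:sr}.} Fix $v>\kc$, $a>vr_\eps$, and $\eta>0$. Suppose that $M\le nH(A)_\rho-(g(a)+\eta)\ell_n$ for infinitely many $n$. Add a small multiple of a witness for $\Nq$ to a nearly optimal witness for $\Nc$. This gives a witness of norm less than $v$ for $B=\Nc+\zeta\Nq$, for some $\zeta\in(0,1]$. We apply Lemma~\ref{lem:tilt} with $s=2a$. For $k$ as above and $K=\lceil2a\sqrt n/\zeta\rceil$, we have $\{B^{[n]}\le s\sqrt n\}\le\Pi_{k,K}$.

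Run the protocol $\cN$ on $\tilde\psi_n^{\ot n}$. Call an output label string $y$ \emph{light} if its probability is at most $np_y$, and let $L$ project $A^n$ onto the light strings. The remaining strings have total $p$-probability at most $1/n$. Fidelity is additive over blocks, so
\begin{align}\label{eq:light}
F(\rho^{\ot n},\cN(\rho^{\ot n}))\le F(\rho^{\ot n},L\cN(\rho^{\ot n})L)+n^{-1/2}\,.
\end{align}
It suffices to verify \eqref{eq:few} for the map $L\cN(\cdot)L$.

Consider a seed $z$ of probability $\mu_z>0$. Purify the state of the message and $A'^n$ by $D'$, and dilate the decoder with environment $D$. This gives a matrix of rank at most $2^M$. Let $U^z$ be this matrix after applying $L$ and $\{h'^{[n]}\ge u\}$, where $u=nH(A)_\rho-\Delta_n$. By \eqref{eq:mild}, the second projection changes the vector by $o(1)$ uniformly in $z$, and $\alpha(U^z)\le2^{O(\sqrt n)}$. Lightness gives $\mu_z\|U^z_{y\cdot}\|_2^2\le np_y$. Hence $\mu_z\beta(U^z)\le n$, and $\sum_z\mu_z\beta(U^z)\le n2^{S_n}$. Jensen's inequality, Lemma~\ref{lem:rank}, and \eqref{eq:k} now yield
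\[
\Big(\sum_z\mu_z\|\Pi_{k,K}U^z\|_2^2\Big)^4\le2^{-(g(a)+\eta)\ell_n+o(\ell_n)}\Big[2^{\lambda a\ell_n}+2^{(1-\lambda)a\ell_n+S_n}\Big]\,,
\]
where the second term is absent if $\lambda=1$. By \eqref{eq:lambda}, this tends to zero. So \eqref{eq:few} holds, and \eqref{eq:light} gives $\limsup F^2\le e^{-a^2/v^2}<1-\eps$. Letting $a\to\kc r_\eps$ and $\eta\to0$ completes the proof.
\end{proof}

\section{Terms of order \texorpdfstring{$\sqrt n$}{sqrt n}}\label{sec:sqrt}

When a source can hide no defects, the conclusion of Abdelhadi and Renes survives: truncating the spectrum is optimal at second order.

\begin{theorem}\label{thm:rigid}
For any reduced source with $\kq=0$, any $\eps\in(0,1)$, and any $S_n\ge0$,
\[
M^\star(n,\eps;S_n)=nH(A)_\rho+\sqrt{nV(A)_\rho}\,\Phi^{-1}(\sqrt{1-\eps})+o(\sqrt n)\,.
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:AR} applied to $\hat\psi$, since $\cT$ cannot decrease fidelity.

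For the lower bound, note that $\cT^*(P^\perp)$ is block diagonal. For $K$ mapping $A_c$ into a single block, it annihilates $K\ket{\psi_c}$ exactly when $K$ leaves the support of $\rho$ invariant. By Proposition~\ref{prop:dual}, its kernel is the range of $\Psi$. Hence $\cT^*(P)\le e^{-\zeta\Nq}$ for some $\zeta>0$.

Let $h=-\log\rho_A$, $t=n^{-1/4}$, and $G=e^{-t\Nq^{[n]}}$. Then $h^{[n]}G-Gh'^{[n]}=X^{[n]}G$, where
\[
X=(h-h')+(1-e^{-t})\Nq h'\Psi+(1-e^t)\Psi h'\Nq\,.
\]
Consider the subspace with exactly $j$ defects. Since $(h-h')\Psi=0$, the first term of $X$ contributes at most $Cj$ to the norm of $X^{[n]}$ there. The other two add or remove one defect. Split them into blocks according to the set of defective sites. Each has at most $n$ nonzero blocks per column and $j+1$ per row, or the reverse, so by Schur's test it contributes at most $Ct\sqrt{n(j+1)}$. Each term shifts $j$ by a fixed amount, so we may multiply by $e^{-tj}$ and maximize over $j$:
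\[
\|h^{[n]}G-Gh'^{[n]}\|\le C\big(t^{-1}+\sqrt{nt}\big)=o(\sqrt n)\,.
\]
Fix $\eta>0$, and set $E=\{h^{[n]}\le M+2\eta\sqrt n\}$ and $E'=\{h'^{[n]}\le M+\eta\sqrt n\}$. The spectrum of $h^{[n]}$ on the range of $\id-E$ lies at least $\eta\sqrt n$ above that of $h'^{[n]}$ on the range of $E'$. The standard bound for Sylvester's equation~\cite[\S VII.2]{Bhatia} then gives $\|(\id-E)GE'\|\to0$.

For a vector $U$ on $A^nA'^n$ and an environment, let $f(U)$ be the fidelity between $\rho^{\ot n}$ and the image of its reduced operator under $\cT^{\ot n}$. By Uhlmann's theorem, $f$ is a seminorm, and
\[
f(U)^2\le\bra U\cT^*(P)^{\ot n}\ket U\le\|U\|_2^2\,,\qquad f(EU)^2\le\tr[\rho_A^{\ot n}E]\,\|U\|_2^2\,.
\]
Let $U$ purify the output of the protocol on $\psi^{\ot n}$, and decompose it as
\[
U=(\id-G)U+G(\id-E')U+(\id-E)GE'U+EGE'U\,.
\]
On the first term, $f$ is at most $\sup_je^{-\zeta j/2}(1-e^{-tj})\to0$. For the second, take $k=\lceil n^{1/3}\rceil$. Its norm is at most $e^{-tk}+\|\Pi_{k,k}(\id-E')U\|_2$. Applied to each seed with $\lambda=1$ and $\alpha\le1$, Lemma~\ref{lem:rank} bounds the last norm by $2^{-\eta\sqrt n/8+O(k\log n)}\to0$. The third term tends to zero as shown above. On the fourth, $f$ is at most $(\tr[\rho_A^{\ot n}E]\tr[\sigma^{\ot n}E'])^{1/2}$. Altogether,
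\[
\sqrt{1-\eps}\le\tr\big[\rho_A^{\ot n}\{h^{[n]}\le M+2\eta\sqrt n\}\big]+o(1)\,.
\]
The claim follows from the central limit theorem, or directly if $V(A)_\rho=0$, on letting $\eta\to0$.
\end{proof}

If every block is one-dimensional, then $\kc=\kq$. For each such source, either \eqref{eq:sr} has a nonzero second term or Theorem~\ref{thm:rigid} applies.

We turn to irreducible sources of full rank, which can hide defects but have no labels to change. Suppose $\rho_A=\id/d$, so that $\psi$ is maximally entangled. Let $\cW$ be the convex set of Hermitian operators $W$ on $AA'$ which satisfy the logarithmic Sobolev inequality
\begin{align}\label{eq:ls}
m\log d-H(A^m)_\varphi\le\bra\varphi W^{[m]}\ket\varphi\qquad\text{for all $m$ and all unit vectors }\varphi\in(AA')^{\ot m}\,.
\end{align}
These operators are positive, and any operator above a member of $\cW$ is again a member. Define $\kl$ as the infimum of the norms of witnesses for members of $\cW$.

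For $W=a\Nq$ and $\ket\varphi=(X\ot\id)\ket\psi^{\ot m}$ with $X\ge0$, \eqref{eq:ls} is the logarithmic Sobolev inequality for products of depolarizing semigroups. It holds with a finite constant independent of $m$~\cite{TPK}. The best constant is the one for $m=1$, namely
\begin{align}\label{eq:ad}
a_2=2\log e\,,\qquad a_d=\frac{d\log(d-1)}{d-2}\quad(d>2)\,;
\end{align}
see~\cite{MO} for $d=2$ and \cite[Corollary A.2]{Fang} in general. It extends to arbitrary $X$, because $|X|$ and $|X^*|$ have the same spectrum and $\|\tr_iX\|_2^2\le\|\tr_i|X|\|_2\,\|\tr_i|X^*|\|_2$ at each site $i$. Hence $\kl\le a_d\kq<\infty$.

\begin{theorem}\label{thm:cc}
For any irreducible reduced source of full rank with $\rho_A=\id/d$, $d\ge2$, and any $\eps\in(0,1)$,
\[
M^\star_{\rm cc}(n,\eps)=n\log d-2\kl\,r_\eps\sqrt n+o(\sqrt n)\,.
\]
\end{theorem}

The converse must upgrade \eqref{eq:ls} from a bound on a mean to a bound that holds with high probability. For this we borrow the Chebyshev filter used for area laws in~\cite{AKLV}.

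\begin{proof}
\emph{Converse.} Fix $v>\kl$, $s>2vr_\eps$, and $\eta>0$, and suppose $M\le n\log d-(s+2\eta)\sqrt n$. After adding a small multiple of a witness for $\Nq$, we have a witness of norm less than $v$ with $W\in\cW$ and $W\ge\zeta\Nq$. We apply Lemma~\ref{lem:tilt} with $B=W$. The protocol has Kraus operators of rank at most $2^M$, so its output is a mixture of unit vectors $\varphi$ of Schmidt rank at most $2^M$. We claim that for large $n$ each of them has weight at most $1/n$ on $\{W^{[n]}\le s\sqrt n\}$.

Suppose not. Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil n^{1/3}\rceil$, and put
\[
f(w)=T_D\Big(1+2\,\frac{(s+\eta)\sqrt n-w}{n\|W\|}\Big)\,.
\]
Then $|f|\le1$ on $[(s+\eta)\sqrt n,\,n\|W\|]$. Since $T_D(1+x)\ge\frac12(1+\sqrt{2x})^D$ for $x\ge0$, we also have $f\ge n^2$ on $[0,s\sqrt n]$ for large $n$. So in the normalized vector proportional to $f(W^{[n]})\ket\varphi$, the mean of $W^{[n]}$ is at most $(s+\eta)\sqrt n+o(1)$.

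On the other hand, $W^{[n]}$ is a sum of at most $nd^2$ product operators across $A^n{:}A'^n$. The filtered vector therefore has Schmidt rank at most $2^{M+O(D\log n)}$. By \eqref{eq:ls}, the same mean is at least $(s+2\eta)\sqrt n-o(\sqrt n)$. This contradiction proves the claim, and Lemma~\ref{lem:tilt} gives $\limsup F^2\le e^{-s^2/4v^2}<1-\eps$.

\emph{Achievability.} We may assume $\kl>0$. Fix $0<v<\kl$, $0<s<2vr_\eps$, and a large $v'$. Consider the compact convex set of operators $W=Y-\cT^*(O)$ with $\tr[\rho O]=\tr[\sigma Y]=0$, $\|O\|_\rho\le v$, and $\|Y\|_\sigma\le v'$. Each of them violates \eqref{eq:ls}. By compactness, finitely many vectors $\varphi_j$, on $m_j$ copies, suffice to exhibit all these violations.

Let $\bar\varphi_j$ be the average single-site marginal of $\varphi_j$, and let $g_j=\log d-H(A^{m_j})_{\varphi_j}/m_j$. The minimax theorem gives a distribution $\mu$ such that $g=\sum_j\mu_jg_j$ and $\omega=\sum_j\mu_j\bar\varphi_j$ satisfy $g>\tr[W\omega]$ for every $W$ in the set. Maximizing over $O$ and $Y$,
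\begin{align}\label{eq:g}
g>v\sqrt{J_\rho(\cT(\omega)-\rho)}+v'\sqrt{J_\sigma(\omega_{A'}-\sigma)}\,.
\end{align}
Set $\theta=s/g$. Take $\lfloor\mu_j\theta\sqrt n/m_j\rfloor$ copies of each $\varphi_j$, fill the remaining sites with $\psi$, and apply a uniformly random permutation to the $n$ sites. Let $\Omega$ be the resulting state, including a classical record of the permutation. Lemmas~\ref{lem:place} and~\ref{lem:curves}, together with \eqref{eq:g}, give
\[
\lim F(\rho^{\ot n},\cT^{\ot n}(\Omega_{A^nA'^n}))^2\ge e^{-s^2/4v^2}>1-\eps\,,\qquad
\lim F(\sigma^{\ot n},\Omega_{A'^n})^2\ge e^{-s^2/4v'^2}\,.
\]
By Uhlmann's theorem, the encoder can turn $\psi^{\ot n}$ into $\Omega$ with an error that is as small as we like for large $v'$. It then announces the permutation. Given the permutation, the law of large numbers confines $A^n$, up to error $o(1)$, to a subspace of dimension $2^{n\log d-\theta g\sqrt n+o(\sqrt n)}$. The encoder sends this subspace. Since $\theta g=s$ can be taken arbitrarily close to $2\kl r_\eps$, the proof is complete.
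\end{proof}

\section{Application to binary and isotropic sources}\label{sec:ex}

First let $A$ be a uniform bit, and let $R$ be its image under a binary symmetric channel with crossover probability $q\in(0,\frac12)$. Flipping $A$ at unit rate has $\gamma_{\rm cl}=1$ and Fisher information $(1-2q)^2/(q(1-q))$. The pair $O=(q-\mathbf 1_{\{A\ne R\}})/(1-2q)$, $Y=0$ is a matching witness. Hence $\kc=\sqrt{q(1-q)}/(1-2q)$, and
\[
M^\star(n,\eps;0)=n-\frac{\sqrt{q(1-q)}}{2(1-2q)}\,r_\eps\sqrt n\log n+o(\sqrt n\log n)\,.
\]
At this order, each shared random bit saves a further half qubit, until the saving has doubled.

Next let $\rho_{AR}=w\psi+(1-w)\id/d^2$, with $\psi$ maximally entangled and $w\in(0,1)$, and put $f=\tr[\psi\rho]$. Here $\cT$ is a depolarizing channel. It is invertible as a linear map, so the source is reduced and irreducible. The pair $O=(\psi-f\id)/w$, $Y=0$ has $W=\Nq$, and the depolarizing generator matches it. Thus $\kq=\sqrt{f(1-f)}/w$.

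Averaging a witness over the symmetries $U\ot\bar U$ does not increase its norm, preserves $\cW$, and makes $W$ a multiple of $\Nq$. So $\kl=a_d\kq$, with $a_d$ as in \eqref{eq:ad}, and
\begin{align*}
M^\star_{\rm ea}(n,\eps)&=n\log d-\frac{\sqrt{f(1-f)}}{2w}\,r_\eps\sqrt n\log n+o(\sqrt n\log n)\,,\\
M^\star_{\rm cc}(n,\eps)&=n\log d-\frac{2a_d\sqrt{f(1-f)}}{w}\,r_\eps\sqrt n+o(\sqrt n)\,.
\end{align*}
The unassisted cost lies between $M^\star_{\rm cc}(n,\eps)$ and $n\log d$. For these sources $V(A)_\rho=0$, so truncating the spectrum saves only $O(1)$ qubits. Entanglement leaves their first-order rate unchanged, yet increases the second-order saving by an unbounded factor.

\appendix
\section{Appendix}

We collect three estimates used in the achievability proofs. The first is standard for states of full rank, but we need it for singular states as well.

\begin{lemma}\label{lem:curves}
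Let $\xi_t=\xi+t\delta+t^2\delta_2+O(t^3)$ be states for small $t\ge0$, and let $Q$ project onto the kernel of $\xi$. Then
\[
H(\xi_t)=H(\xi)+\tr[Q\delta]\,t\log\tfrac1t+O(t)\,.
\]
If $\xi$ has full rank, or if $\xi_t=e^{t\cL}(\rho)$ with $J_\rho(\cL(\rho))<\infty$, then $F(\xi,\xi_t)=1-\frac18t^2J_\xi(\delta)+O(t^3)$.
\end{lemma}

\begin{proof}
The positive eigenvalues of $\xi$ move by $O(t)$. The zero eigenvalues become $t\mu_j+O(t^2)$, where the $\mu_j\ge0$ are the eigenvalues of $Q\delta Q$ on the kernel. This gives the first claim.

For the second, write $\delta=\frac12(\Lambda\xi+\xi\Lambda)$ and put $\xi'_t=(\id+\frac t2\Lambda)\xi(\id+\frac t2\Lambda)$. For small $t$ we have $F(\xi,\xi'_t)=\tr[\xi(\id+\frac t2\Lambda)]=1$. The function $X\mapsto\tr\sqrt{\xi^{1/2}X\xi^{1/2}}$ is smooth near $\xi$, and its derivative at $\xi$ is $\frac12\tr[(\id-Q)\,\cdot\,]$. Since $\xi_t-\xi'_t=t^2(\delta_2-\frac14\Lambda\xi\Lambda)+O(t^3)$ and $\tr[\delta_2]=0$,
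\[
F(\xi,\xi_t)=1-\tfrac18t^2J_\xi(\delta)-\tfrac12t^2\tr\big[Q(\delta_2-\tfrac14\Lambda\xi\Lambda)\big]+O(t^3)\,.
\]
The last trace vanishes if $Q=0$. In the other case, $Q\delta Q=0$ and $QK_i=QK_iQ$ in \eqref{eq:lindblad}. Then $\frac12\xi\Lambda Q=\delta Q=-\xi G^*Q$, and so
\[
\tr[Q\delta_2]=\tfrac12\tr[Q\cL(\delta)]=\tr[QG\xi G^*]=\tfrac14\tr[Q\Lambda\xi\Lambda]\,.\qedhere
\]
\end{proof}

The next lemma is the covering lemma of~\cite{AW}, with the uniformity needed for ensembles that depend on $n$.

\begin{lemma}\label{lem:cover}
Let $\{p'_c,\chi^c\}$ be an ensemble with average $\chi$ and Holevo information $I$. Draw $T\ge2^{nI+3\Delta_n}$ strings $x(m)$ independently from $p'^{\ot n}$. Then $\mathbb E\|\frac1T\sum_m\chi^{x(m)}-\chi^{\ot n}\|_1\to0$, uniformly over ensembles of bounded dimension.
\end{lemma}

\begin{proof}
Let $\bar H=\sum_cp'_cH(\chi^c)$, and define $E_x=\{\chi^x\le2^{-n\bar H+\Delta_n}\}$ and $E=\{\chi^{\ot n}\ge2^{-nH(\chi)-\Delta_n}\}$. The quantity $\tr[\xi\log^2\xi]$ is bounded over states of bounded dimension. By Chebyshev's inequality, both projections therefore fail with average probability $O(1/\log n)$. By gentle measurement, replacing $\chi^x$ with $\tilde\chi^x=EE_x\chi^xE$ costs $o(1)$ in expected trace norm. Finally, independence gives
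\[
\mathbb E\Big\|\frac1T\sum_m\tilde\chi^{x(m)}-\mathbb E\tilde\chi^x\Big\|_1
\le\Big(\frac{\tr[E]\;\mathbb E\|\tilde\chi^x\|_2^2}{T}\Big)^{1/2}\le2^{-\Delta_n/2}\,.\qedhere
\]
\end{proof}

The last lemma says that correlations within rare, randomly placed blocks cannot be detected against a background of full rank.

\begin{lemma}\label{lem:place}
Let $\xi$ be a state of full rank, $\mu$ a distribution on a finite set, and $\theta>0$. Let $\tau_j$ be states on $m_j$ sites, with average single-site marginals $\bar\tau_j$. Take $\lfloor\mu_j\theta\sqrt n/m_j\rfloor$ copies of each $\tau_j$, fill the rest of the $n$ sites with $\xi$, and let $\Sigma_n$ be the average over all permutations of the sites. Then, with $\delta=\sum_j\mu_j\bar\tau_j-\xi$,
\[
\big\|\Sigma_n-(\xi+\theta\delta/\sqrt n)^{\ot n}\big\|_1\to0\,.
\]
\end{lemma}

\begin{proof}
Use the Hilbert norm $\|X\|_*=\|\xi^{-1/4}X\xi^{-1/4}\|_2$ and its tensor powers, which dominate the trace norm. In this norm $\xi$ is a unit vector orthogonal to the traceless operators. Thus a permutation-invariant $X$ satisfies
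\[
\|X\|_*^2=\sum_{k=0}^n\binom nk\|X^{(k)}\|_*^2\,,
\]
where $X^{(k)}$ is the image of the $k$-site marginal under $(\mathrm{id}-\xi\tr)^{\ot k}$. For the product state in the statement, $n^{k/2}X^{(k)}=(\theta\delta)^{\ot k}$.

A permutation contributes to $\Sigma_n^{(k)}$ only if all $k$ sites are occupied by copies of the $\tau_j$. This event has probability at most $(\theta/\sqrt n)^k$, and asymptotic to that value for fixed $k$. Each contribution has norm at most $C^k$, so $n^{k/2}\|\Sigma_n^{(k)}\|_*\le(C\theta)^k$. Conditioned on the event, the $k$ sites are a uniform sample of the occupied sites, and they lie in different copies with probability tending to one. Hence $n^{k/2}\Sigma_n^{(k)}\to(\theta\delta)^{\ot k}$ for each $k$.

For the difference of the two states, the $k$th term of the sum therefore tends to zero and is bounded by $4(C\theta)^{2k}/k!$. Dominated convergence completes the proof.
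\end{proof}

\end{document}
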